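# Linear Convergence of Sinkhorn Value Iteration with Geometric Cooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics and optimal transport distances between Markov chains solve a Bellman equation in which every backup is a transport problem. Sinkhorn value iteration avoids these inner problems by performing a single matrix normalization for each of them. Its published iteration bound scales as $1/\epsilon^2$.

We prove that one Sinkhorn step per backup suffices for *linear* convergence to the *unregularized* distance, if the dual potentials are carried over and the temperature is lowered geometrically. The result covers Markov chains and Markov decision processes. The method needs $\widetilde O\big((1-\gamma)^{-1}\Delta^{-2}\log\frac1\epsilon\big)$ iterations for every cost function, where $\gamma$ is the discount factor and $\Delta$ is the granularity of the transition probabilities. The cooling rate is optimal up to a logarithm: with faster cooling, the iterates can freeze at a wrong value. For randomly perturbed Markov chains, we also obtain an inverse-polynomial linear rate with no granularity assumption.

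## 1 Introduction

Bisimulation metrics quantify how differently two states of a stochastic system behave (van Breugel and Worrell, 2001; Ferns et al., 2004). They control differences of value functions and are used for state aggregation and representation learning in reinforcement learning. For Markov chains, they coincide with the optimal transport distance over couplings that respect the flow of time (Moulos, 2021; Calo et al., 2024).

These distances are expensive to compute. One sweep of value iteration solves a transport problem for every pair of states, and the next sweep changes the cost matrix of all these problems.

### 1.1 Background and motivation

The standard way to make transport cheap is entropy regularization together with Sinkhorn's algorithm (Cuturi, 2013). Several methods run it as an inner loop of dynamic programming (O'Connor et al., 2022; Kemertas and Jepson, 2022; Brugère et al., 2024). They target a regularized distance and spend many Sinkhorn steps on each backup.

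Calo et al. (2024) introduced Sinkhorn value iteration and Sinkhorn policy iteration, which use one normalization per state pair in each iteration. They proved that an averaged iterate approximates the unregularized distance between two chains after $\widetilde O(\mathrm{poly}(\frac1{1-\gamma})/\epsilon^2)$ iterations, assuming that a Bellman equation is solved exactly in each one. Value iteration with exact transport solvers needs only $O(\log\frac1\epsilon)$ sweeps. To our knowledge, it has been open whether this linear rate survives when each transport solve is replaced by a single Sinkhorn step.

### 1.2 This paper

**Settings.** We study a dual variant of Sinkhorn value iteration that stores one potential $g$ for each transport problem. In iteration $t$ it performs the update
$$g\ \leftarrow\ g+\tau_t\log(q/m),\qquad \tau_t=\tau_0(1-\rho)^t,$$
where $q$ is the desired column marginal and $m$ is the current one. It then uses the dual objective in one Bellman backup. We call $\rho$ the *cooling rate*.

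**Our contributions.**

- **Linear convergence to the exact distance.** The iterates are increasing lower bounds on the true distance. They are $\epsilon$-accurate at all state pairs after
$$\widetilde O\Big(\frac{1}{(1-\gamma)\Delta^2}\log\frac1\epsilon\Big)$$
iterations (Theorem 1). Here $\Delta\ge1/N$ whenever the transition probabilities are multiples of $1/N$. The bound is uniform over costs and needs no uniqueness or gap condition.

- **A polynomial rate for perturbed chains.** We give a second linear rate in terms of a condition number of the solution (Theorem 2). After a small random perturbation of any pair of chains and their cost, this condition number is polynomially bounded with high probability (Theorem 3).

- **The critical cooling rate.** Cooling at a rate above a constant multiple of $(1-\gamma)\Delta^2$ can destroy convergence, whatever the initial temperature (Theorem 4). The product of the two factors in Theorem 1 is therefore necessary for this method.

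**Comparisons with prior art.** Table 1 lists the guarantees.

| method | target | work per backup | iterations |
|---|---|---|---|
| value iteration (Ferns et al., 2004) | exact | a full transport solve | $\frac1{1-\gamma}\log\frac1\epsilon$ |
| nested Sinkhorn (Kemertas and Jepson, 2022) | regularized | a full Sinkhorn solve | $\frac1{1-\gamma}\log\frac1\epsilon$ |
| Calo et al. (2024), chains only | exact | one normalization, after an exact Bellman solve | $\mathrm{poly}(\frac1{1-\gamma})\,\epsilon^{-2}$ |
| **Theorem 1** | exact | one Sinkhorn step | $\frac1{(1-\gamma)\Delta^2}\log\frac1\epsilon$ |
| **Theorem 3**, perturbed chains | exact | one Sinkhorn step | $\mathrm{poly}(d,\frac1{1-\gamma},\frac1s)\log\frac1\epsilon$ |

*Table 1. Iterations to reach accuracy $\epsilon$, omitting logarithms of problem parameters. In the last row, $d$ is the number of states, $s$ is the perturbation size, and the failure probability is constant.*

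Our update differs from that of Calo et al. (2024), which multiplies the previous coupling by an exponentiated value function. We make no claim about the rate of their update, and their bound can be smaller than ours when $\Delta$ is tiny and $\epsilon$ is moderate. We also do not claim a better worst-case running time than value iteration with the fastest exact flow solvers.

### 1.3 Other related works

For a single transport problem, the standard analyses of Sinkhorn's algorithm give bounds polynomial in $1/\epsilon$ (Altschuler et al., 2017; Dvurechensky et al., 2018). Lowering the temperature is a long-standing heuristic, related to $\epsilon$-scaling in the auction algorithm (Bertsekas, 1988). Schmitzer (2019) studied it for marginals with a common denominator and proved that exact dual solutions are stable under a change of temperature. Chizat (2024) analyzed annealing with one step per temperature when the scaling vectors, rather than the potentials, are carried over. That scheme incurs a relaxation error that forces slow cooling.

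Our proofs use three known ideas.

- A Sinkhorn step gains a Kullback–Leibler (KL) divergence in the dual objective (Altschuler et al., 2017).
- A nearly scaled matrix satisfies Hall's condition (Linial et al., 2000).
- A KL improvement bound yields monotone iterates, which can then be compared with a contracting Bellman operator. Cen et al. (2022) use this argument for entropy-regularized policy optimization.

### 1.4 Notation

For a vector or matrix $v$, let $\operatorname{osc}(v)=\max v-\min v$. Inequalities, logarithms and quotients of vectors are entrywise. We write $\mathsf{TV}(q,m)=\frac12\|q-m\|_1$, $\mathsf{KL}(q\|m)=\sum_jq_j\log(q_j/m_j)$, and $p(I)=\sum_{i\in I}p_i$. Throughout, $H=1/(1-\gamma)$.

## 2 Model and algorithms

### 2.1 Problem settings

**Bisimulation metrics.** Let $\mathcal X,\mathcal Y$ be finite state spaces with a common finite action set $\mathcal A$, kernels $P,P'$, a discount factor $\gamma\in(0,1)$, and a cost $c:\mathcal X\times\mathcal Y\times\mathcal A\to[0,1]$. For $z=(x,y,a)$, write $p_z=P(\cdot|x,a)$ and $q_z=P'(\cdot|y,a)$. Let $d\ge2$ bound the support sizes of these distributions.

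Let $\mathsf{OT}(p,q;V)$ be the minimum of $\langle\mu,V\rangle$ over couplings $\mu$ of $p$ and $q$. Define
$$\mathcal B(U)(x,y)=\max_{a\in\mathcal A}\{c(x,y,a)+\gamma U(x,y,a)\}.$$
We want the solution of
$$V^\star=\mathcal B(U^\star),\qquad U^\star(z)=\mathsf{OT}(p_z,q_z;V^\star).\tag{1}$$
By contraction it exists, is unique, and lies in $[0,H]$.

With one action, $V^\star$ is the discounted transport distance between two Markov chains. With $P=P'$ and $c(x,y,a)=|r(x,a)-r(y,a)|$ for a reward $r$, it is the metric of Ferns et al. (2004), up to normalization.

**Granularity.** Define
$$\Delta=\min\big\{|p_z(I)-q_z(J)|:\ z,\ I\subseteq\mathcal X,\ J\subseteq\mathcal Y,\ p_z(I)\ne q_z(J)\big\},\qquad L=\log\frac{4d^2}{\Delta}.$$
Exact ties are excluded from the minimum, so $0<\Delta\le1$ for every instance. If all probabilities are multiples of $1/N$, then $\Delta\ge1/N$. If each row has its own denominator, at most $N$, then $\Delta\ge1/N^2$. The latter case includes empirical kernels and random walks on graphs.

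### 2.2 Algorithm: Sinkhorn value iteration with geometric cooling

**The smoothed dual.** Fix marginals $p,q$, and let $i,j$ range over their supports. Set
$$D_\tau(g;V)=\langle q,g\rangle-\tau\sum_ip_i\log\sum_je^{(g_j-V_{ij})/\tau},\qquad D_0(g;V)=\langle q,g\rangle+\sum_ip_i\min_j(V_{ij}-g_j).$$
The reduced costs, the associated plan and its column marginal are
$$R_{ij}=V_{ij}-g_j-\min_k(V_{ik}-g_k),\qquad \pi_{ij}=p_i\frac{e^{-R_{ij}/\tau}}{\sum_ke^{-R_{ik}/\tau}},\qquad m_j=\sum_i\pi_{ij}.\tag{2}$$
The update $g\mapsto g+\tau\log(q/m)$ is one Sinkhorn step: it normalizes the rows and then the columns.

**Algorithm 1.** The inputs are $\tau_0>0$ and $\rho\in(0,1)$. Initialize $g_z^{(0)}=0$, $U^{(0)}\equiv-H\tau_0\log d$ and $V^{(0)}=\mathcal B(U^{(0)})$. For $t=0,1,\dots$, with $\tau_t=\tau_0(1-\rho)^t$:

1. For each $z$, compute $m_z^{(t)}$ from (2), using $(p_z,q_z,g_z^{(t)},V^{(t)},\tau_t)$.
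2. For each $z$, set
$$g_z^{(t+1)}=g_z^{(t)}+\tau_t\log\big(q_z/m_z^{(t)}\big),\qquad U^{(t+1)}(z)=D_{\tau_t}\big(g_z^{(t+1)};V^{(t)}\big).$$
3. Set $V^{(t+1)}=\mathcal B(U^{(t+1)})$.

An iteration takes $O(d^2)$ operations and $O(d)$ memory for each $z$.

### 2.3 A warm-up example: the static case

Consider one transport problem with a fixed cost $C$ whose entries lie in $[0,1]$. Define $\Delta$ from its marginals $p,q$. Starting from $g^{(0)}=0$, take one Sinkhorn step at each temperature $\tau_t$.

**Proposition 1 (The static case).** *If $\tau_0\ge1$ and $\rho\le\Delta^2/(4L)$, then for all $t\ge0$,*
$$0\le\mathsf{OT}(p,q;C)-D_{\tau_t}(g^{(t)};C)\le2L\tau_0(1-\rho)^t.$$

The proof, in Section 4.2, rests on a dichotomy. A marginal error above $\Delta/2$ produces progress of order $\Delta^2\tau_t$. A smaller marginal error certifies a duality gap of at most $L\tau_t$. Thus the marginal error need not tend to zero. The same dichotomy applies when the cost changes in every iteration.

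## 3 Main results

### 3.1 Linear convergence for every cost

**Theorem 1 (Linear convergence).** *If $\tau_0\ge1$ and $\rho\le\frac{(1-\gamma)\Delta^2}{4L}$, then the iterates $V^{(t)}$ of Algorithm 1 are nondecreasing, and*
$$0\le V^\star-V^{(t)}\le\frac{2\gamma L\tau_0}{1-\gamma}(1-\rho)^t\qquad\text{for all }t\ge0.$$

The theorem has the following consequences.

- **Iteration complexity.** With $\tau_0=1$ and the largest admissible $\rho$, accuracy $\epsilon$ is reached once
$$t\ge\frac{4L}{(1-\gamma)\Delta^2}\log\frac{2L}{(1-\gamma)\epsilon}.$$

- **Recovering a coupling.** The guarantee concerns values; we do not claim that the plans in (2) become exactly feasible. For chains, one exact static solve per pair with cost $V^{(t)}$ gives a transition coupling. If $V^{(t)}$ is $\epsilon$-accurate, its backup under this coupling is at most $V^\star\le V^{(t)}+\epsilon$. The coupling is therefore $H\epsilon$-optimal.

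### 3.2 Arbitrary real transition probabilities

For dense kernels with unstructured real entries, $\Delta$ can be exponentially small in $d$. We therefore give a second guarantee that depends only on the transport problems at the solution.

For $\sigma\in(0,1]$, call an instance *$\sigma$-sharp* if, for every $z$ and $g$, some maximizer $g^\star$ of $D_0(\cdot;V^\star)$ satisfies
$$\sigma\operatorname{osc}(g-g^\star)\le U^\star(z)-D_0(g;V^\star).\tag{3}$$
This is an error bound in the sense of Hoffman (1952).

**Theorem 2 (Linear convergence under sharpness).** *Suppose that the instance is $\sigma$-sharp, $\tau_0\ge1$, and $\rho\le\frac{(1-\gamma)^3\sigma^2}{16\log d}$. Then*
$$0\le V^\star-V^{(t)}\le\frac{8\gamma\tau_0\log d}{1-\gamma}(1-\rho)^t\qquad\text{for all }t\ge0.$$

We bound $\sigma$ through smoothed analysis (Spielman and Teng, 2004). Take any two chains $\bar P,\bar P'$ on $d$ states each, any cost $\bar c$ with values in $[0,1]$, and $s\in(0,1]$. Set
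$$P(\cdot|x)=(1-s)\bar P(\cdot|x)+s\xi_x,\quad P'(\cdot|y)=(1-s)\bar P'(\cdot|y)+s\xi'_y,\quad c=(1-s)\bar c+s\zeta.\tag{4}$$
The vectors $\xi_x,\xi'_y$ are uniform on the simplex, the entries of $\zeta$ are uniform on $[0,1]$, and all are independent.

**Theorem 3 (Perturbed chains).** *For $\beta\in(0,1)$, with probability at least $1-\beta$, the instance (4) is $\sigma$-sharp with*
$$\sigma=\frac{\beta s(1-\gamma)}{30d^5}.$$
*On this event, Algorithm 1 with $\tau_0=1$ and the largest $\rho$ allowed by Theorem 2 solves the perturbed instance to accuracy $\epsilon$, for every $\epsilon\in(0,1)$, within*
$$O\Big(\frac{d^{10}\log d}{\beta^2s^2(1-\gamma)^5}\log\frac{8\log d}{(1-\gamma)\epsilon}\Big)$$
*iterations.*

We have not optimized these exponents.

### 3.3 The critical cooling rate

**Theorem 4 (Faster cooling fails).** *Let $\gamma\in[\frac12,1)$, and let $n\ge10^6$ be even. There are two Markov chains with $2n+1$ states each, $d=n$ and $\Delta=1/n$, such that the following hold for every $\tau_0>0$ and $\rho\in(0,1)$.*

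*(a) If $\rho\ge10^5(1-\gamma)\Delta^2$, then $V^{(t)}$ does not converge to $V^\star$ for some cost with values in $[0,1]$.*

*(b) For the zero cost, $\|V^\star-V^{(t)}\|_\infty\ge\gamma\tau_0(1-\rho)^t\log2$ for all $t$.*

By Theorems 1 and 4, the fastest cooling rate that is safe for every cost on these chains is $(1-\gamma)\Delta^2$, up to a factor $O(\log n)$. By part (b), every safe geometric schedule needs $\Omega\big((1-\gamma)^{-1}\Delta^{-2}\log\frac1\epsilon\big)$ iterations as $\epsilon\to0$.

## 4 Analysis

### 4.1 Main ingredients of the convergence analysis

Elementary properties of $D_\tau$ are collected as (F1)–(F4) in Appendix A. Write
$$F^{(t)}(z)=D_{\tau_t}(g_z^{(t)};V^{(t)}),\qquad e_t=\|U^\star-U^{(t)}\|_\infty.$$

**Improvement and monotonicity.** The Sinkhorn step, the backup and the cooling all increase the dual objective.

**Lemma 1 (Improvement).** *A Sinkhorn step increases $D_\tau(\cdot;V)$ by at least $\tau\,\mathsf{KL}(q\|m)$. In Algorithm 1, for all $t$ and $z$,*
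$$U^{(t)}(z)\le F^{(t)}(z),\qquad F^{(t)}(z)+\tau_t\mathsf{KL}(q_z\|m_z^{(t)})\le U^{(t+1)}(z)\le U^\star(z).$$

*Proof.* See Appendix B.1.

In particular, $V^{(t)}$ is nondecreasing and
$$0\le V^\star-V^{(t)}\le\gamma e_t.\tag{5}$$

**A certificate from approximate marginals.** The next bound depends on neither the range of $V$ nor that of $g$.

**Lemma 2 (Duality gap).** *Let $(p,q)=(p_z,q_z)$, and let $g$, $V$ and $\tau>0$ be arbitrary. If $\mathsf{TV}(q,m)\le\Delta/2$, then*
$$\mathsf{OT}(p,q;V)-D_\tau(g;V)\le L\tau.$$

*Proof.* See Appendix B.2.

**A scalar recursion.** Both convergence theorems reduce to the following fact.

**Lemma 3.** *Let $\lambda\in[0,1)$, $0<\kappa\le\Lambda$ and $A=2\Lambda/(1-\lambda)$. Suppose that $e_0\le A\tau_0$, $\rho\le\kappa/A$, and*
$$e_{t+1}\le\max\{e_t-\kappa\tau_t,\ \lambda e_t+\Lambda\tau_t\}\qquad\text{for all }t.$$
*Then $e_t\le A\tau_t$ for all $t$.*

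*Proof.* We have $A-\kappa\le A(1-\rho)$. Since $\rho\le\kappa/A\le(1-\lambda)/2$, we also have $\lambda A+\Lambda=A(1+\lambda)/2\le A(1-\rho)$. The claim follows by induction. ∎

### 4.2 Analysis for every cost

Fix $z$ and $t$. If $\mathsf{TV}(q_z,m_z^{(t)})>\Delta/2$, then Lemma 1 and Pinsker's inequality give
$$U^\star(z)-U^{(t+1)}(z)\le e_t-\tau_t\Delta^2/2.$$
Otherwise, Lemmas 1 and 2 and inequality (5) give
$$U^{(t+1)}(z)\ge F^{(t)}(z)\ge\mathsf{OT}(p_z,q_z;V^{(t)})-L\tau_t\ge U^\star(z)-\gamma e_t-L\tau_t.$$
Hence the recursion of Lemma 3 holds with $(\kappa,\lambda,\Lambda)=(\Delta^2/2,\gamma,L)$ and $A=2HL$. Initially,
$$e_0\le H(1+\tau_0\log d)\le2HL\tau_0.$$
Thus $e_t\le2HL\tau_t$, and (5) proves Theorem 1.

For Proposition 1, let $e_t=\mathsf{OT}(p,q;C)-D_{\tau_t}(g^{(t)};C)$. The first claim of Lemma 1 and (F2) give $e_{t+1}\le e_t-\tau_t\mathsf{KL}(q\|m^{(t)})$. The same two cases yield the recursion with $\lambda=0$. Since $e_0\le1+\tau_0\log d\le2L\tau_0$, Lemma 3 applies. ∎

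### 4.3 Analysis under sharpness

**Step 1: proof of Theorem 2.** Fix $z$ and $t$, and put $\alpha=(1-\gamma)/2$. If $\mathsf{TV}(q_z,m_z^{(t)})>\alpha\sigma$, then $U^{(t+1)}(z)\ge U^{(t)}(z)+2\alpha^2\sigma^2\tau_t$, as above.

Otherwise, let $G=U^\star(z)-F^{(t)}(z)$, and choose $g^\star$ from (3) for $g=g_z^{(t)}$. Since $F^{(t)}(z)\le D_0(g;V^\star)$, we have $\sigma\operatorname{osc}(g-g^\star)\le G$. By (5), (F1) and concavity,
$$U^\star(z)-\gamma e_t-\tau_t\log d\le D_{\tau_t}(g^\star;V^{(t)})\le F^{(t)}(z)+\langle q_z-m_z^{(t)},g^\star-g\rangle\le F^{(t)}(z)+\alpha G.$$
Rearranging gives
$$U^\star(z)-U^{(t+1)}(z)\le G\le\frac{2(\gamma e_t+\tau_t\log d)}{1+\gamma}\le\frac{1+\gamma}2e_t+2\tau_t\log d.$$
Now apply Lemma 3 with $\kappa=(1-\gamma)^2\sigma^2/2$, $\lambda=(1+\gamma)/2$ and $\Lambda=2\log d$. Here $A=8H\log d$, and $e_0\le H(1+\tau_0\log d)\le A\tau_0$. Together with (5), this proves Theorem 2. ∎

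**Step 2: a sufficient condition for sharpness.** We view the entries of a coupling as edges of the complete bipartite graph between the two supports.

**Lemma 4.** *Suppose that for every $z$, some optimal coupling for $V^\star$ has mass at least $\sigma$ on each edge of a spanning tree. Then the instance is $\sigma$-sharp.*

*Proof.* See Appendix B.3.

**Step 3: decoupling the cost from the marginals.** The obstacle in Theorem 3 is that $V^\star$ depends on the random marginals. We change variables from $c$ to $V^\star$, which lets us move the marginals while keeping the transport cost fixed. The resulting Jacobian varies slowly under this move. Appendix C gives the proof.

### 4.4 Analysis of the critical cooling rate

Our instance has transitions that appear costly at high temperature although their true cost is zero. The potential adapts to the apparent cost. Once that cost disappears, the remaining temperatures are too small to move the potential back.

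**Step 1: the instance.** Both chains have state space $\{o\}\cup(\mathbb Z_n\times\{0,1\})$. From $o$, they move to $(i,0)$ with $i$ uniform. From $(i,u)$, they move to $(i,u')$ with $u'$ uniform. Since $n$ is even, $\Delta=1/n$.

Let $\phi_j=\operatorname{dist}(j,0)-n/4$, with distance measured on the cycle $\mathbb Z_n$. Then
$$\sum_j\phi_j=0,\qquad|\phi_j|\le\frac n4,\qquad|\phi_j-\phi_{j-1}|=1,\qquad\frac1n\sum_j\phi_j^2\ge\frac{n^2}{48}.$$
Call $(i,i-1)$ and $(i,i)$ the *edges* of row $i$. Of these two, *mark* the one whose column has the larger value of $\phi$. For $\theta\in(0,1]$, set
$$c\big((i,u),(j,v)\big)=\begin{cases}0&\text{on unmarked edges},\\ \theta\,\mathbf 1\{u\ne v\}&\text{on marked edges},\\ 1&\text{on non-edges}.\end{cases}$$
Pairs involving $o$ have cost zero. Coupling the two bits identically shows that $V^\star((i,0),(j,0))=0$ on all edges. Hence $U^\star(o,o)=0$.

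**Step 2: the cost seen at the root.** For fixed $(i,j)$, the four pairs $((i,u),(j,v))$ share a symmetric $2\times2$ transport problem. Their potentials therefore remain zero. In the three cases above, their common value of $U^{(t+1)}-\gamma U^{(t)}$ is respectively
$$-\tau_t\log2,\qquad-\tau_t\log(1+e^{-\theta/\tau_t}),\qquad1-\tau_t\log2.$$
For the zero cost, the first case applies to every $(i,j)$. It gives $U^{(t)}\le-\tau_t\log2$ there, which proves part (b).

For part (a), define
$$W=\frac{\gamma\theta}{2(1-\gamma)},\qquad h(\tau)=\tau\log\cosh\frac\theta{2\tau},\qquad Y_t=\sum_{k=1}^t\gamma^kh(\tau_{t-k}).$$
Up to an additive constant, the transport cost at the root $(o,o)$ is the following matrix $C_t$. It equals $0$ on unmarked edges, $\sum_{k=0}^t\gamma^k\ge1$ on non-edges, and
$$W_t=(1-\gamma^t)W-Y_t\in[0,W]$$
on marked edges. The function $h$ is nonincreasing and lies between $0$ and $\min\{\theta/2,\theta^2/(8\tau)\}$. Consequently,
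$$Y_t\text{ is nondecreasing},\qquad Y_t\le W\min\{1,\theta/(4\tau_t)\}.\tag{6}$$

Choose $\theta=\tau_T/100$, where $T$ is sufficiently large in terms of $n,\gamma,\tau_0,\rho$. Since $\gamma\ge\frac12$,
$$\tau_T\le400(1-\gamma)W\le200W.\tag{7}$$
From now on, $g_t$ and $m_t$ denote the potential and column marginal at the root, and $q$ is uniform.

**Lemma 5 (Displacement).** *For all sufficiently large $T$, $\operatorname{osc}(g_T-W\phi)\le nW/300$.*

*Proof.* See Appendix D.

**Step 3: little dual progress remains.** If a matrix $C$ is at most $w$ on all edges, then restricting each row minimum to its two edges gives
$$D_0(g;C)\le w-\frac1{2n}\sum_i|g_i-g_{i-1}|\le w-\frac{\operatorname{osc}(g)}n.\tag{8}$$
Let $f_t=D_{\tau_t}(g_t;C_t)$. Since $C_{t+1}\ge C_t-(Y_{t+1}-Y_t)$, Lemma 1 and (F2) imply
$$f_{t+1}\ge f_t+\tau_t\mathsf{KL}(q\|m_t)-(Y_{t+1}-Y_t).$$

For large $T$ we have $\operatorname{osc}(W\phi)\le1$. Each row minimum of $C_T(i,j)-W\phi_j$ is then at least $-W\max\{\phi_{i-1},\phi_i\}$, so $D_0(W\phi;C_T)\ge-W/2$. Lemma 5, (F1) and (F3) give
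$$f_T\ge-\frac W2-\frac{nW}{300}-\tau_T\log n.$$
Summing the recursion and using (6)–(8), we obtain for every $t\ge T$
$$\sum_{k=T}^{t-1}\tau_k\mathsf{KL}(q\|m_k)+\frac{\operatorname{osc}(g_t)}n\le2W-f_T\le\Big(\frac52+\frac n{300}+200\log n\Big)W\le\frac{nW}{100}.\tag{9}$$
The last inequality uses $n\ge10^6$.

**Step 4: a speed limit.** Let $M_t=\frac1n\langle\phi,g_t\rangle$. By Lemma 5,
$$M_T\ge\frac{n^2W}{48}-\frac n4\cdot\frac{nW}{300}=\frac{n^2W}{50}.$$
For large $T$, inequality (9) gives $\operatorname{osc}(g_t)\le\frac12$ for all $t\ge T$. Compare each non-edge with the unmarked edge of its row. This shows that the plan $\pi$ puts mass at most $ne^{-1/(2\tau_T)}\le1/n$ on non-edges. Hence
$$|\langle\phi,q-m_t\rangle|=\Big|\sum_{i,j}\pi_{ij}\Big(\frac{\phi_{i-1}+\phi_i}2-\phi_j\Big)\Big|\le\frac12+\frac n2\cdot\frac1n=1.$$

Write $q_j\log(q_j/m_{t,j})=q_j-m_{t,j}+\psi_j$. The numbers $\psi_j$ are nonnegative and sum to $\mathsf{KL}(q\|m_t)$. The Sinkhorn update therefore gives
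$$M_{t+1}-M_t\ge-\tau_t-\frac n4\tau_t\mathsf{KL}(q\|m_t).$$
If $\rho\ge10^5(1-\gamma)/n^2$, then (7) and (9) imply, for all $t\ge T$,
$$M_t\ge M_T-\frac{\tau_T}\rho-\frac{n^2W}{400}\ge\Big(\frac1{50}-\frac1{250}-\frac1{400}\Big)n^2W\ge\frac{n^2W}{100}.$$
Thus $\operatorname{osc}(g_t)\ge4M_t/n\ge nW/25$. Applying (8) to $V^\star$ with $w=0$, we conclude that
$$U^{(t)}(o,o)\le D_0(g_t;V^\star)\le-W/25\qquad\text{for all }t\ge T.$$
So $V^{(t)}(o,o)\le-\gamma W/25$ for all such $t$, whereas $V^\star(o,o)=0$. This proves Theorem 4. ∎

## 5 Discussions

One Sinkhorn step per backup gives linear convergence to exact bisimulation metrics, and the worst-case admissible cooling rate is $(1-\gamma)\Delta^2$ up to a logarithm. Several questions remain.

- *Adaptive temperatures.* Theorem 4 concerns one geometric schedule shared by all state pairs. Local temperatures or reheating might improve the rate and remove the need to know a lower bound on $\Delta$ or $\sigma$.
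- *Acceleration.* Momentum might reduce $\Delta^{-2}$ to $\Delta^{-1}$, but our proof relies on monotonicity.
- *Sampled transitions.* We assume known kernels. An extension to the sample-based setting of Calo et al. (2025) would need to control noise in the marginals.

## A Preliminaries

The following facts are consequences of the definitions, standard properties of log-sum-exp, and linear programming duality.

- **(F1)** $D_0-\tau\log d\le D_\tau\le D_0$, and $\max_gD_0(g;V)=\mathsf{OT}(p,q;V)$.
- **(F2)** $D_\tau(g;V)$ is nondecreasing in $V$ and nonincreasing in $\tau$. Adding a constant to $V$ adds that constant to $D_\tau$ and leaves the plan unchanged.
- **(F3)** For $\tau>0$, $D_\tau$ is concave in $g$, with gradient $q-m$. Moreover, $|\langle q-m,v\rangle|\le\mathsf{TV}(q,m)\operatorname{osc}(v)$. Hence $D_\tau$ and its limit $D_0$ are 1-Lipschitz in $g$ with respect to $\operatorname{osc}$.
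- **(F4)** Every coupling $\mu$ of $p,q$ satisfies $\langle\mu,V\rangle=D_0(g;V)+\langle\mu,R\rangle$.

We also use the supply–demand theorem (Gale, 1957). For a set $E$ of index pairs, let $N(I)=\{j:(i,j)\in E\text{ for some }i\in I\}$. Probability vectors $p,q$ have a coupling supported on $E$ if and only if $p(I)\le q(N(I))$ for every $I$.

## B Proofs of the key lemmas

### B.1 Proof of Lemma 1

Let $g'=g+\tau\log(q/m)$. Substitution gives
$$D_\tau(g';V)-D_\tau(g;V)=\tau\mathsf{KL}(q\|m)-\tau\sum_ip_i\log\sum_j\frac{\pi_{ij}}{p_i}\frac{q_j}{m_j}.$$
By Jensen's inequality, the last sum over $i$ is at most $\log\sum_{i,j}\pi_{ij}q_j/m_j=0$. This proves the first claim, and with it
$$U^{(t+1)}(z)\ge F^{(t)}(z)+\tau_t\mathsf{KL}(q_z\|m_z^{(t)}).$$

Since $c\ge0$, we have $F^{(0)}\ge\gamma U^{(0)}-\tau_0\log d=U^{(0)}$. Suppose that $F^{(t)}\ge U^{(t)}$. Then $U^{(t+1)}\ge U^{(t)}$, so $V^{(t+1)}\ge V^{(t)}$. By (F2),
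$$F^{(t+1)}(z)=D_{\tau_{t+1}}(g_z^{(t+1)};V^{(t+1)})\ge D_{\tau_t}(g_z^{(t+1)};V^{(t)})=U^{(t+1)}(z).$$

Finally, $U^{(0)}\le0\le U^\star$. If $U^{(t)}\le U^\star$, then $V^{(t)}\le V^\star$. By (F1), $U^{(t+1)}(z)\le\mathsf{OT}(p_z,q_z;V^{(t)})\le U^\star(z)$. ∎

### B.2 Proof of Lemma 2

Let $E=\{(i,j):R_{ij}\le\tau\log(4d/\Delta)\}$. Every row of $R$ contains a zero, so $\pi_{ij}\le p_ie^{-R_{ij}/\tau}$. The mass of $\pi$ outside $E$ is therefore at most $\Delta/4$. For every set $I$ of rows,
$$p(I)\le m(N(I))+\Delta/4\le q(N(I))+3\Delta/4.$$
By the definition of $\Delta$, this forces $p(I)\le q(N(I))$. Hence some coupling of $p,q$ is supported on $E$. By (F4) and (F1),
$$\mathsf{OT}(p,q;V)\le D_0(g;V)+\tau\log(4d/\Delta)\le D_\tau(g;V)+L\tau.\qquad∎$$

### B.3 Proof of Lemma 4

Fix $z$, the given coupling $\mu$, and any maximizer $g^\star$. By (F4), the reduced costs of $g^\star$ vanish on the support of $\mu$.

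Let $R$ be the reduced costs of $(g,V^\star)$, and put $v=g-g^\star$. If $(i,j)$ and $(i,k)$ are tree edges, then $v_j-v_k=R_{ik}-R_{ij}$. Sum this identity along the tree path from a maximizer of $v$ to a minimizer. Since $R\ge0$,
$$\sigma\operatorname{osc}(v)\le\sigma\sum_{(i,j)\text{ in the tree}}R_{ij}\le\langle\mu,R\rangle=U^\star(z)-D_0(g;V^\star).\qquad∎$$

## C Proof for perturbed chains (Theorem 3)

**Step 1: a change of variables.** Write $K=(P,P')$. Under (4), $(K,c)$ is uniform on a product $\Omega$ of simplices and intervals. For fixed $K$, define
$$c_K(V)(x,y)=V(x,y)-\gamma\,\mathsf{OT}\big(P(\cdot|x),P'(\cdot|y);V\big).$$
This is the identity minus a $\gamma$-contraction. It is therefore a bi-Lipschitz bijection of $\mathbb R^{d\times d}$, and its inverse sends $c$ to $V^\star$.

Call $V$ *generic* if its alternating sum around every cycle of the complete bipartite graph is nonzero. This excludes finitely many hyperplanes. For generic $V$, each transport problem has a unique optimal coupling, whose support is a forest. That coupling is the gradient of the optimal cost with respect to $V$.

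Let $Q(K,V)$ be the $d^2\times d^2$ stochastic matrix whose rows are these couplings. By the change-of-variables formula, $(K,V^\star)$ has density
$$\nu(K,V)=\frac{\det(I-\gamma Q(K,V))}{\operatorname{vol}(\Omega)}\,\mathbf 1\{(K,c_K(V))\in\Omega\}.$$

**Step 2: a map into well-conditioned instances.** Fix a pair $(x,y)$ and $\eta\in(0,1)$. Let $\mu$ be the optimal coupling of $p=P(\cdot|x)$ and $q=P'(\cdot|y)$. A disconnected support would give a nontrivial equality $p(I)=q(J)$. So outside a null set, the support is a spanning tree $\mathcal T$.

Define $\Phi(K,V)$ by replacing $p,q$ with the marginals of
$$\widetilde\mu=(1-\eta)\mu+\eta\,\mathrm{Unif}(\mathcal T),$$
leaving $V$ and all other rows unchanged. By complementary slackness, $\widetilde\mu$ is optimal for its marginals. Each of its tree entries is at least $\eta/(2d)$.

For fixed $V$, the marginals with a given optimal tree form an open simplex of dimension $2d-2$, whose barycentric coordinates are the entries of $\mu$. The map $\Phi$ shrinks this simplex into itself by the factor $1-\eta$. Hence $\Phi$ is injective and multiplies Lebesgue measure by $(1-\eta)^{2d-2}$.

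**Step 3: the image usually stays in the support.** Each of $p,q$ moves by at most $\eta$ in total variation. Only $2d-1$ transport problems are affected. On the support of $\nu$ we have $0\le V\le H$, so each affected entry of $c_K(V)$ moves by at most $2H\eta$.

Let $\mathcal E$ be the event that all entries of $\xi_x,\xi'_y$ are at least $\eta/s$ and that the affected entries of $\zeta$ lie in $[2H\eta/s,\,1-2H\eta/s]$. On $\mathcal E$, the modified instance remains in $\Omega$. A coordinate of a uniform point of the simplex is below $u$ with probability at most $(d-1)u$. Therefore
$$\mathbb P(\mathcal E^c)\le(2d^2+8dH)\eta/s\le6Hd^2\eta/s.$$

**Step 4: the density changes slowly.** For one affected problem, view the difference between the new and old optimal couplings as a flow. Positive entries point from rows to columns, and negative entries point from columns to rows.

This flow has no directed cycle. Otherwise a small multiple of the cycle could be added to the old coupling and subtracted from the new one. Optimality of both would force the cycle to have zero cost, contradicting genericity.

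The flow thus decomposes into paths of total weight at most $2\eta$, each with fewer than $2d$ edges. So its $\ell_1$ norm is at most $4d\eta$. If $\widetilde Q$ is the new matrix, the absolute values of the entries of $\widetilde Q-Q$ sum to at most $8d^2\eta$.

For $u\in[0,1]$, let $Q_u=Q+u(\widetilde Q-Q)$. All entries of $(I-\gamma Q_u)^{-1}$ lie in $[0,H]$. Hence
$$\Big|\frac{\mathrm d}{\mathrm du}\log\det(I-\gamma Q_u)\Big|=\gamma\Big|\operatorname{tr}\big[(I-\gamma Q_u)^{-1}(\widetilde Q-Q)\big]\Big|\le8Hd^2\eta.$$
It follows that $\nu\circ\Phi\ge e^{-8Hd^2\eta}\nu$ almost everywhere on $\mathcal E$.

**Step 5: conclusion.** Combining Steps 2–4,
$$\mathbb P(\Phi(\mathcal E))\ge(1-\eta)^{2d-2}e^{-8Hd^2\eta}\,\mathbb P(\mathcal E)\ge1-15Hd^2\eta/s.$$
On $\Phi(\mathcal E)$, the optimal coupling at $(x,y)$ has mass at least $\eta/(2d)$ on every edge of a spanning tree. Choose $\eta=\beta s/(15Hd^4)$ and take a union bound over the $d^2$ pairs. Lemma 4 gives the stated sharpness, and Theorem 2 gives the iteration count. ∎

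## D Proof of the displacement bound (Lemma 5)

All asymptotic notation refers to $T\to\infty$ with $n,\gamma,\tau_0,\rho$ fixed. Both $\theta$ and $W$ are then of order $(1-\rho)^T$.

**Step 1: a crude bound.** For a cost $C$, the Sinkhorn map is
$$S(g)_j=\tau\log q_j-\tau\log\sum_ip_ie^{(b_i-C_{ij})/\tau},\qquad b_i=-\tau\log\sum_ke^{(g_k-C_{ik})/\tau}.\tag{10}$$
Its Jacobian is the stochastic matrix
$$\frac{\partial S_j}{\partial g_k}=\sum_i\frac{\pi_{ij}}{m_j}\frac{\pi_{ik}}{p_i}.\tag{11}$$
Thus $S$ is nonexpansive with respect to $\operatorname{osc}$.

Let $S_t$ be the map for $(C_t,\tau_t)$. If $W_t$ were zero, the cost would be circulant and the zero vector would be a fixed point. By (10), raising the marked entries by $W_t$ changes each output coordinate by at most $W_t$. Therefore
$$\operatorname{osc}(g_t)\le2tW=O(T\theta)\qquad\text{for }t\le T.\tag{12}$$

**Step 2: removing non-edges.** Let $S_t^\circ$ be the map with non-edges deleted from both sums in (10). Under the potential $W_t\phi$, every row splits its mass equally between its two edges. Hence $S_t^\circ(W_t\phi)=W_t\phi$.

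For large $T$, inequality (12) gives $\operatorname{osc}(g_t)+W\le\frac12$ for all $t\le T$. Deleting non-edges then changes each $b_i$ by at most $n\tau_te^{-1/(2\tau_t)}$. The resulting vector $b$ has oscillation at most $\operatorname{osc}(g_t)+\tau_t\log2$. So deleting non-edges from the column sums contributes at most a further $2n\tau_te^{-1/(2\tau_t)}$. Thus
$$\|S_t(g_t)-S_t^\circ(g_t)\|_\infty\le3n\tau_te^{-1/(2\tau_t)}.\tag{13}$$
Put $T_1=\lfloor T/3\rfloor$. The sum of (13) over $T_1\le t<T$ is doubly exponentially small in $T$, and hence is $o(\theta)$.

**Step 3: contraction at intermediate temperatures.** Let $v_t=g_t-W_t\phi$. Then
$$v_{t+1}=A_tv_t+(W_t-W_{t+1})\phi+\big(S_t(g_t)-S_t^\circ(g_t)\big),\tag{14}$$
where $A_t$ is the average Jacobian of $S_t^\circ$ along the segment from $W_t\phi$ to $g_t$. Each $A_t$ is stochastic.

For $T_1\le t<\lfloor2T/3\rfloor$, inequality (12) gives $\operatorname{osc}(v_t)/\tau_t=O(T(1-\rho)^{T/3})=o(1)$. Every edge then carries mass $(1+o(1))/(2n)$, uniformly along the segment. By (11), $A_t$ converges uniformly to the lazy random walk on $\mathbb Z_n$, with weights $\frac14,\frac12,\frac14$.

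For large $T$, these three weights are all at least $\frac15$. A product of $n$ consecutive such matrices has all entries at least $5^{-n}$, so it contracts oscillation by the factor $1-5^{-n}$. The full product $A_{T-1}\cdots A_{T_1}$ therefore contracts oscillation by a factor exponentially small in $T$. Applied to $v_{T_1}$, whose oscillation is $O(T\theta)$, it leaves an oscillation of $o(\theta)$.

**Step 4: summing the drift.** By (6) and $\tau_T=100\theta$, both $\sum_{t=T_1}^{T-1}|W_{t+1}-W_t|$ and $|W-W_T|$ are at most
$$\gamma^{T_1}W+Y_T\le W/400+o(\theta).$$
Unrolling (14) and using $\operatorname{osc}(\phi)=n/2$, we obtain
$$\operatorname{osc}(g_T-W\phi)\le\operatorname{osc}(v_T)+\frac n2|W-W_T|\le\frac{nW}{400}+o(\theta)\le\frac{nW}{300}$$
for all sufficiently large $T$. ∎
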